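# A Short Proof of the Expected Complexity Bound for Stochastic FISTA Step Search

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Tran, Nguyen and Scheinberg that stochastic FISTA step search reaches an $\epsilon$-accurate solution of a smooth convex problem in $O(1/\sqrt\epsilon)$ expected iterations. As in their work, the oracle estimates must be accurate with probability $p>1/2$, and their weighted errors must decay at a summable rate. The proof follows one potential, which gains at least one on accurate iterations, loses at most one on the others, and stays below a ceiling of finite mean until the target is reached. Under the convention of the original proof that the threshold step size lies on the step size grid, we recover the bound with its constants. We use only first moments of the errors, and the dependence on $p$ improves from $(2p-1)^{-2}$ to $(2p-1)^{-1}$.

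## 1. Introduction

We study the problem $\min_{x\in\mathbb R^n}f(x)$ when $f$ and $\nabla f$ are available only through random, possibly biased, estimates. The objective satisfies the following condition.

**Assumption 1.** *The function $f$ is convex, has an $L$-Lipschitz gradient, and attains its minimum $f_*$ at a point $x^*$.*

Step search methods enlarge the step size after an accepted trial and shrink it after a rejected one. Their expected complexity with random oracles was analyzed in [4, 9]. Tran, Nguyen and Scheinberg [13] obtained an accelerated bound for a stochastic form of the full backtracking variant [11] of FISTA [2].

Their proof has two stages. The first reduces the hitting time to the number of large, true, successful iterations, through six lemmas from [4]. The second bounds the second moment of that number. It uses a growth estimate from [11], a recursion lemma from [12], estimates for products of errors from different iterations, and Wald's identity. The later paper [8], on composite problems with exact function values, keeps the two stages and the same counting theorem. Zhang et al. [15] prove high-probability bounds for a different accelerated method under different assumptions. We know of no other proof of the theorem in [13].

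**Contributions.** We prove the main result of [13], Theorem 7 there, from three elementary pathwise lemmas and one expectation. Two changes shorten the argument.

- We put the square root of the FISTA weight and the logarithm of the step size into one potential. A single one-step inequality then replaces the counting lemmas and the intermediate counts.
- We bound the square root of the FISTA energy before taking expectations. This bound is linear in the gradient errors, so no second moments or cross terms arise.

Appendices A and B contain the whole proof, which invokes no result from the papers cited.

Several ingredients have precedents. The energy comes from [2, 11], its noisy one-step estimate appears in [13], and the form of our Lemma 4 follows [12] (see also [10]). The closest predecessor of Lemma 3 is the pathwise counting inequality of Jin, Scheinberg and Xie [7, Lemma 3.5], which they prove by dividing the iterations into classes. Related counting arguments appear in [5, 6, 14], and potentials that penalize the logarithm of the step size are used for evolution strategies [1]. A factor of order $(2p-1)^{-1}$ was obtained for non-accelerated methods in [3].

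## 2. Function Oracles

The algorithm calls the two oracles of [13].

**(i) First-order oracle.** At a point $y$ it returns a random vector $g$. We call $g$ *accurate* if
$$\|g-\nabla f(y)\|\le\kappa_g\|\nabla f(y)\|.$$

**(ii) Zeroth-order oracle.** Given a point $x$, a step size $\alpha$ and a gradient estimate $g$, it returns a random number $\tilde f$. We call $\tilde f$ *accurate* if
$$|\tilde f-f(x)|\le\kappa_f\alpha^2\|g\|^2.$$

The constants $\kappa_g,\kappa_f\ge0$ are fixed. Assumption 2 below specifies how often the estimates are accurate.

## 3. Algorithm Framework

We restate the method of [13].

**Algorithm 1 (Stochastic FISTA step search).** Choose $x_0$, $\alpha_1>0$, $\gamma\in(0,1)$ and $\eta\in[1/2,1]$. Put $x_0^{\rm prev}=x_0$, $t_0=0$ and $\theta_0=\gamma$. For $k=1,2,\dots$:

1. Form
$$t_k^0=\frac{1+\sqrt{1+4\theta_{k-1}t_{k-1}^2}}2,\qquad y_k=x_{k-1}+\frac{t_{k-1}-1}{t_k^0}\,(x_{k-1}-x_{k-1}^{\rm prev}).\tag{1}$$
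2. Obtain an estimate $g_k$ of $\nabla f(y_k)$, then estimates $f_k^y$ of $f(y_k)$ and $f_k^p$ of $f(y_k-\alpha_kg_k)$.
3. If $f_k^p\le f_k^y-\eta\alpha_k\|g_k\|^2$, the iteration is *successful*. Set
$$(x_k,x_k^{\rm prev},t_k)=(y_k-\alpha_kg_k,\;x_{k-1},\;t_k^0),\qquad\alpha_{k+1}=\alpha_k/\gamma,\qquad\theta_k=\gamma.$$
4. Otherwise it is *unsuccessful*. Set
$$(x_k,x_k^{\rm prev},t_k)=(x_{k-1},\;x_{k-1}^{\rm prev},\;t_{k-1}),\qquad\alpha_{k+1}=\gamma\alpha_k,\qquad\theta_k=\theta_{k-1}/\gamma.$$

**Filtration and hitting time.** Let $\mathcal F_k$ be generated by the estimates of the first $k$ iterations. Write
$$v_k=f(x_k)-f_*,\qquad R=\|x_0-x^*\|,\qquad N_\epsilon=\inf\{k\ge0:v_k\le\epsilon\}.$$
The event $\{N_\epsilon\ge k\}$ belongs to $\mathcal F_{k-1}$.

**Definition 1 (True iteration).** *Iteration $k$ is true if $g_k$, $f_k^y$ and $f_k^p$ are all accurate, and false otherwise. Put $\sigma_k=1$ in the first case and $\sigma_k=-1$ in the second.*

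On a successful iteration, define the weighted errors
$$a_k=\alpha_kt_k\|g_k-\nabla f(y_k)\|,\qquad b_k=\alpha_kt_k^2\,\big[f_k^y-f(y_k)+f(x_k)-f_k^p\big]_+,$$
where $[z]_+=\max\{z,0\}$. On an unsuccessful iteration, put $a_k=b_k=0$.

**Assumption 2.**

*(i) There are $\beta,\beta'>0$ such that $\mathbb E[a_k]\le k^{-1-\beta/2}$ and $\mathbb E[b_k]\le2k^{-1-\beta'}$ for all $k\ge1$.*

*(ii) We have $\kappa_g<\frac{1-\eta}{2-\eta}$, and there is $p\in(1/2,1]$ such that $\mathbb P(\sigma_k=1\mid\mathcal F_{k-1})\ge p$ for all $k\ge1$.*

Part (i) is weaker than the hypothesis used in [13]. There, $\alpha_k^2t_k^2\|g_k-\nabla f(y_k)\|^2$ has conditional mean at most $k^{-2-\beta}$, and each absolute function error, multiplied by $\alpha_kt_k^2$, has conditional mean at most $k^{-1-\beta'}$. Jensen's inequality and the triangle inequality then give (i).

Part (ii) is the condition of [13]. We omit only the endpoint $\kappa_g=\frac{1-\eta}{2-\eta}$, where the bound of [13] is infinite.

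## 4. Analysis

### 4.1. A Potential for the Step Size Process

We begin with the usual acceptance threshold, which is the same as in [13].

**Lemma 2 (Small true steps succeed).** *Under Assumptions 1 and 2(ii), a true iteration $k$ is successful whenever*
$$\alpha_k\le\hat\alpha:=\frac{1-\eta-(2-\eta)\kappa_g}{(L/2+2\kappa_f)(1-\kappa_g)}.$$

All step sizes lie on the grid $\{\gamma^j\alpha_1:j\in\mathbb Z\}$. We round the threshold down to this grid:
$$\bar\alpha=\gamma^m\alpha_1,\qquad m=\min\{j\in\mathbb Z_{\ge0}:\gamma^j\alpha_1\le\hat\alpha\}.\tag{2}$$
The analysis in [13] takes $\alpha_1\ge\hat\alpha$ and, following [4], treats $\hat\alpha$ as a grid point. In that setting $\bar\alpha=\hat\alpha$.

Define the *weight* $w_k=\alpha_{k+1}\theta_kt_k^2$. Then $w_0=0$, and an unsuccessful iteration leaves the weight unchanged. On a successful iteration, (1) gives $t_k\ge1$ and $t_k(t_k-1)=\theta_{k-1}t_{k-1}^2$, so
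$$w_k=\alpha_kt_k^2,\qquad w_{k-1}=\alpha_kt_k(t_k-1).\tag{3}$$

A true iteration either moves the step size toward $\bar\alpha$ or increases $\sqrt{w_k}$ by a fixed amount. The potential
$$\Psi_k=4\sqrt{w_k/\bar\alpha}-\big|\log_\gamma(\alpha_{k+1}/\bar\alpha)\big|,\qquad\Psi_0=-m,$$
records both kinds of progress.

**Lemma 3 (Change of the potential).** *Under Assumptions 1 and 2(ii), every realization satisfies $\Psi_k-\Psi_{k-1}\ge\sigma_k$ for all $k\ge1$.*

### 4.2. Bound on the Expected Hitting Time

The next lemma limits the weight, and hence the potential, for as long as $v_k>\epsilon$.

**Lemma 4 (Bound on the weighted gap).** *Under Assumption 1, every realization satisfies, for all $k\ge0$,*
$$\sqrt{2w_kv_k}\le M:=\sum_{i\ge1}a_i+\Big(R^2+2\sum_{i\ge1}b_i\Big)^{1/2}.$$

Thus $\Psi_k$ rises by at least $2p-1$ per iteration on average, but cannot exceed $4M/\sqrt{2\bar\alpha\epsilon}$ before time $N_\epsilon$. This gives the main theorem.

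**Theorem 5 (Expected complexity).** *Let Assumptions 1 and 2 hold, let $\bar\alpha$ be given by (2), and put*
$$D_1=2R^2+\frac{3(\beta+2)^2}{\beta^2}+\frac{2(\beta+2)}{\beta+1}+\frac{6(\beta'+1)}{\beta'}.$$
*For every $\epsilon>0$, Algorithm 1 satisfies*
$$\mathbb E[N_\epsilon]\le\frac1{2p-1}\left(\frac52\sqrt{\frac{2D_1}{\bar\alpha\epsilon}}+\log_\gamma\frac{\bar\alpha}{\alpha_1}\right)\le\frac{2p}{(2p-1)^2}\left(2\sqrt{\frac{2D_1}{\bar\alpha\epsilon}}+\log_\gamma\frac{\bar\alpha}{\alpha_1}\right).\tag{4}$$

The last expression is the bound of [13, Theorem 7]. The constant $D_1$ is the same, since the additional term displayed there has the factor $t_0^2=0$.

**Remark 1 (Discussion).** The proof uses Assumption 2(i) only to bound $\mathbb E[M]$. Any other error condition that makes $\mathbb E[M]$ finite therefore also gives complexity $O(1/\sqrt\epsilon)$.

We have read the theorem of [13] with two conventions that its proof uses: the threshold is a grid point, and the function errors are controlled in size rather than in signed mean. Appendix C shows that the statement is false if either is dropped. That appendix plays no part in the proof.

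## Appendix A. Proofs for the Step Size Process

### A.1. Proof of Lemma 2: Small true steps succeed

Drop the index $k$ and put $\rho=\kappa_g/(1-\kappa_g)$, so that $\hat\alpha=(1-\eta-\rho)/(L/2+2\kappa_f)$. Accuracy of $g$ gives $\|g\|\ge(1-\kappa_g)\|\nabla f(y)\|$. Hence $\|g-\nabla f(y)\|\le\rho\|g\|$ and $\nabla f(y)^\top g\ge(1-\rho)\|g\|^2$. Accuracy of the function estimates and smoothness now give
$$f^p-f^y\le f(y-\alpha g)-f(y)+2\kappa_f\alpha^2\|g\|^2\le-\big[1-\rho-(L/2+2\kappa_f)\alpha\big]\,\alpha\|g\|^2.$$
The bracket is at least $\eta$ when $\alpha\le\hat\alpha$. ∎

### A.2. Proof of Lemma 3: Change of the potential

The weight never decreases, and the integer distance $|\log_\gamma(\alpha_k/\bar\alpha)|$ changes by exactly one at each iteration. This proves the claim if the iteration is false or if the distance falls.

Suppose that the iteration is true and the distance rises. Lemma 2 excludes an unsuccessful step with $\alpha_k\le\bar\alpha$, so the step is successful with $\alpha_k\ge\bar\alpha$. By (3) and $t(t-1)\le(t-\frac12)^2$,
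$$\sqrt{w_k}-\sqrt{w_{k-1}}\ge\tfrac12\sqrt{\alpha_k}\ge\tfrac12\sqrt{\bar\alpha}.$$
Therefore $\Psi_k-\Psi_{k-1}\ge2-1=1$. ∎

## Appendix B. Proofs for the FISTA Update and the Final Bound

### B.1. Proof of Lemma 4: Bound on the weighted gap

Put
$$u_k=t_kx_k-(t_k-1)x_k^{\rm prev}-x^*,\qquad\mathcal E_k=2w_kv_k+\|u_k\|^2,$$
so that $\mathcal E_0=R^2$. We first show that
$$\mathcal E_k\le\big(\sqrt{\mathcal E_{k-1}}+a_k\big)^2+2b_k.\tag{5}$$

An unsuccessful iteration has $\mathcal E_k=\mathcal E_{k-1}$. On a successful one, write $\alpha,t,y,g$ for $\alpha_k,t_k,y_k,g_k$. Equation (1) and the update of $x_k$ become
$$y-\tfrac1tu_{k-1}=\big(1-\tfrac1t\big)x_{k-1}+\tfrac1tx^*,\qquad u_k=u_{k-1}-\alpha tg.$$
Since $t\ge1$, convexity gives
$$f(y)-\tfrac1t\nabla f(y)^\top u_{k-1}\le f\big(y-\tfrac1tu_{k-1}\big)\le f_*+\big(1-\tfrac1t\big)v_{k-1}.$$
Since $\eta\ge1/2$, the acceptance test gives
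$$f(x_k)\le f(y)-\frac\alpha2\|g\|^2+\frac{b_k}{\alpha t^2}.$$
Add these two inequalities, multiply by $2\alpha t^2$ and use (3):
$$2w_kv_k\le2w_{k-1}v_{k-1}+2\alpha t\,\nabla f(y)^\top u_{k-1}-\alpha^2t^2\|g\|^2+2b_k.$$
Adding $\|u_k\|^2=\|u_{k-1}\|^2-2\alpha t\,g^\top u_{k-1}+\alpha^2t^2\|g\|^2$ yields
$$\mathcal E_k\le\mathcal E_{k-1}+2\alpha t\,(\nabla f(y)-g)^\top u_{k-1}+2b_k\le\mathcal E_{k-1}+2a_k\sqrt{\mathcal E_{k-1}}+2b_k,$$
which implies (5).

Now let $A_k=\sum_{i\le k}a_i$ and $r_k=(R^2+2\sum_{i\le k}b_i)^{1/2}$. The bound $\sqrt{\mathcal E_k}\le A_k+r_k$ holds for $k=0$. If it holds for $k-1$, then (5) gives
$$\mathcal E_k\le(A_k+r_{k-1})^2+2b_k=A_k^2+2A_kr_{k-1}+r_k^2\le(A_k+r_k)^2.$$
Hence $\sqrt{2w_kv_k}\le\sqrt{\mathcal E_k}\le M$ for every $k$. ∎

### B.2. Proof of Theorem 5: Expected complexity

Assumption 2(i), Jensen's inequality and $\sum_{k\ge1}k^{-1-s}\le1+1/s$ give
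$$\mathbb E[M]\le\frac{\beta+2}\beta+\Big(R^2+\frac{4(\beta'+1)}{\beta'}\Big)^{1/2}\le\sqrt{D_1},$$
where the last step uses $(x+y)^2\le3x^2+\frac32y^2$.

If $v_0\le\epsilon$, then $N_\epsilon=0$. Otherwise fix an integer $K\ge1$ and let $T=\min\{N_\epsilon,K\}\ge1$. Since $v_{T-1}>\epsilon$, Lemmas 3 and 4 give
$$\sum_{k=1}^T\sigma_k\le1+\Psi_{T-1}-\Psi_0\le1+m+\frac{4M}{\sqrt{2\bar\alpha\epsilon}}.$$
Put $Q=\sqrt{2D_1/(\bar\alpha\epsilon)}$. Because $\{N_\epsilon\ge k\}\in\mathcal F_{k-1}$ and $\mathbb E[\sigma_k\mid\mathcal F_{k-1}]\ge2p-1$,
$$(2p-1)\,\mathbb E[T]\le\sum_{k=1}^K\mathbb E\big[\sigma_k\mathbf 1\{N_\epsilon\ge k\}\big]=\mathbb E\Big[\sum_{k=1}^T\sigma_k\Big]\le1+m+2Q.$$
Letting $K\to\infty$, monotone convergence gives
$$(2p-1)\,\mathbb E[N_\epsilon]\le1+m+2Q.\tag{6}$$

Finally, $\bar\alpha\le\hat\alpha\le1/L$, so $\epsilon<v_0\le LR^2/2\le D_1/(2\bar\alpha)$. This says that $1<Q/2$. As $m=\log_\gamma(\bar\alpha/\alpha_1)$, the first inequality in (4) follows. The second holds because $2p/(2p-1)\ge2$. ∎

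## Appendix C. The Conventions in the Statement

Both examples below are one-dimensional, with $L=1$, $\eta=1/2$, $\kappa_g=\kappa_f=0$ and $\beta=\beta'=1$. Thus $\hat\alpha=1$. Along the paths considered, $\theta_k\le1$ and hence $t_k\le k$.

### C.1. The grid

Suppose that $\alpha_1\ge\hat\alpha$ but $\hat\alpha$ is off the grid. If $\gamma\ge1/2$, the last bound in (4) still holds with $\hat\alpha$ in place of $\bar\alpha$. Indeed, when $v_0>\epsilon$ we have $\hat Q:=\sqrt{2D_1/(\hat\alpha\epsilon)}>2$, as in B.2. Since $\bar\alpha>\gamma\hat\alpha$, the right side of (6) is at most
$$2+\log_\gamma(\hat\alpha/\alpha_1)+2\sqrt2\,\hat Q\le\log_\gamma(\hat\alpha/\alpha_1)+4\hat Q.$$

For small $\gamma$ this replacement fails. Take $f(x)=x^2/2$, exact oracles, $x_0=1$, $\alpha_1=2$ and $\epsilon=1/4$. At any $y_k\ne0$, a step is accepted exactly when $\alpha_k\le1$. The step sizes therefore alternate between $2$, which is rejected, and $2\gamma$, which is accepted. By induction, $x_k$ and $y_k$ equal $1+O(\gamma)$ for each fixed $k$ as $\gamma\to0$. Hence $N_\epsilon\to\infty$, while the last expression in (4), with $\hat\alpha$ in place of $\bar\alpha$, stays bounded.

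### C.2. The function errors

Bounds on the signed means of the function errors would not suffice. For small $s>0$, let
$$f(0)=0,\qquad f'(x)=\max\{-s,\min\{x,1\}\},\qquad\gamma=s^2,\qquad\alpha_1=1,\qquad x_0=3,\qquad\epsilon=1.$$
Let every estimate be exact, except that $f_2^p$ has error $s^{-2}$ or $-s^{-2}$, each with probability $1/8$. All errors have mean zero, and we may take $p=3/4$.

The first iteration gives $x_1=2$. If the negative error occurs, the second trial is accepted, with $x_2=2-s^{-2}$ and $t_2=1+O(s^2)$. The next momentum term is then $O(1)$. After that, gradient steps of length $s^{-3}$, which overshoot and are rejected, alternate with steps of length $s^{-1}$, which stay in the linear part of $f$ and are accepted.

For each fixed $k\ge2$, induction gives $x_k=-s^{-2}+O(s^{-1})$ on this event, so $f(x_k)\to\infty$ as $s\to0$. Thus $\mathbb E[N_\epsilon]\to\infty$, whereas the bounds in (4) do not depend on $s$.

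### C.3. The starting index

Defining $N_\epsilon$ as an infimum over $k\ge1$ changes nothing when $v_0>\epsilon$. When $v_0\le\epsilon$, the proof of (6) still applies, since the case $T=1$ needs only $\Psi_0\le0$. If $m\ge1$, this gives the last bound in (4), because $1+m\le2m$. If $m=0$, an additive term is unavoidable: $N_\epsilon\ge1$, while the bounds in (4) tend to zero as $\epsilon\to\infty$.
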